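# RESTARTED GMRES WITH RESTRICTED ADDITIVE SCHWARZ PRECONDITIONING CAN FAIL FOR THE POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted additive Schwarz (RAS) iteration converges for every nonsingular $M$-matrix. It is shown that acceleration by restarted GMRES can destroy this convergence, for any restart length $m$, already for the finite difference Poisson problem in two or more dimensions. All results concern exact local solves, exact arithmetic, and the Euclidean inner product. Consider a fixed Cartesian decomposition whose overlap has a fixed width, less than half the smallest box edge, with or without a fixed multilinear coarse space. For an open dense set of continuous sources and all sufficiently small mesh sizes $h$, right preconditioned GMRES($m$) started at zero never brings the relative residual below $1-O(h)$. With left preconditioning and a fixed number of overlap layers, the one-level method fails on an open set of right-hand sides once two subdomains share a large enough flat face. For an $n\times n$ grid with a fixed number of equal strips and of overlap layers, the least restart length that guarantees convergence of the one-level method has exact order $\sqrt{n\log n}$. On strips, iterating on the interface unknowns restores convergence for every $m$.

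**Key words.** restricted additive Schwarz methods, restarted GMRES, stagnation, domain decomposition, $M$-matrices

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction.

In this paper we study the restricted additive Schwarz (RAS) method of Cai and Sarkis [3] in a form in which it is commonly used, as a preconditioner for the restarted method GMRES($m$) [13]. Frommer and Szyld [9] proved that the stationary RAS iteration converges for every nonsingular $M$-matrix. The spectrum of the preconditioned matrix therefore lies in a disk in the right half plane. In their introduction they infer that, in the diagonalizable case, restarted GMRES converges whatever the restart length. None of their theorems depends on this remark, but it is the link between their theory and the practical solver.

For general matrices such an inference is not valid, since eigenvalues do not determine the behavior of GMRES; see [10, 16], and [8, 17] for examples of stagnation. These examples are not RAS operators, and they leave open whether the conclusion holds for RAS applied to an elliptic problem. The closest negative result we know is due to Cai and Zou [4]. They showed that the standard GMRES estimates cannot give optimal Euclidean bounds for classical additive Schwarz. It is also known that RAS need not be a contraction in the energy norm [12]. In both cases a sufficient condition for convergence fails, which does not decide whether GMRES($m$) converges. Positive results are available, e.g., in one dimension [14] and with spectral coarse spaces [15].

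We show that the conclusion is false for the discrete Poisson equation, for every $m$. There are three main results.

1. *Failure for generic data* (Theorem 4.1). Fix a decomposition into boxes, an overlap width less than half the smallest edge, and possibly a coarse grid. For a generic continuous source and all sufficiently fine meshes, right preconditioned GMRES($m$) started at zero stays within $O(h^2)$ of zero forever. For one-level RAS with two unequal strips, the source $f=1$ is an example.
2. *A local obstruction* (Theorem 5.1). With a fixed number of overlap layers, one large flat piece of interface makes left preconditioned one-level GMRES($m$) fail on an open set of right-hand sides. Away from that piece, the decomposition and the diagonally dominant $M$-matrix are arbitrary.
3. *The order of the necessary restart length* (Theorem 6.1). Take an $n\times n$ grid with a fixed number of equal strips and of overlap layers. With one-level preconditioning on either side, GMRES($m$) can stagnate completely if $m\le c\sqrt{n\log n}$. If $m\ge C\sqrt{n\log n}$, every cycle reduces the residual by a factor of at least $n$.

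In the third result the preconditioned matrix is diagonalizable and its eigenvalues lie in $(0,2)$, so all hypotheses of the remark in [9] hold.

The cause is that RAS passes information through interfaces, which contain a small fraction of the unknowns. This is harmless in the max norms of [9], but it makes the iteration matrix far from normal in the Euclidean norm. By itself, nonnormality would suggest only a delay of convergence. Our main tool, Theorem 3.1, gives a condition under which restarting makes the delay permanent.

Section 2 fixes the notation, and section 3 contains three algebraic results on restarted GMRES. Sections 4, 5, and 6 are devoted to the three main theorems. In section 7 we describe two variants that converge on strips for every restart length, and we state the limits of the analysis.

## 2. The algebraic setting.

Let $A$ be a nonsingular $M$-matrix and consider $Ax=b$. The indices are partitioned into sets $S_{i,0}$, $i=1,\dots,p$, which are enlarged to sets $S_i\supseteq S_{i,0}$. Let $R_i$ be the restriction to $S_i$, let $A_i=R_iAR_i^T$, and let $E_{i,0}$ be the diagonal projection onto $S_{i,0}$. The RAS preconditioner and its error and residual propagation matrices are

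$$M^{-1}=\sum_{i=1}^pE_{i,0}R_i^TA_i^{-1}R_i,\qquad T=I-M^{-1}A,\qquad N=I-AM^{-1}=ATA^{-1}.$$

By [9, Theorem 4.4], $T\ge O$ and $\rho(T)<1$. In particular, $M^{-1}$ is nonsingular.

LEMMA 2.1. *For a vector $v$, let $v^{(i)}$ satisfy $Av^{(i)}=0$ on $S_i$ and $v^{(i)}=v$ outside $S_i$.*

(i) *$Tv=v^{(i)}$ on $S_{i,0}$. If $A$ has nonnegative row sums, then $\|v^{(i)}\|_\infty\le\|v\|_\infty$.*

(ii) *Column $j$ of $T$ vanishes if, for every $i$, either $j\in S_i$ or $a_{lj}=0$ for all $l\in S_i$.*

(iii) *Row $j$ of $AT$ and of $N$ vanishes if all $l$ with $a_{jl}\ne0$ lie in one set $S_{i,0}$.*

*Proof.* We have $v^{(i)}=v-R_i^TA_i^{-1}R_iAv$, which gives the identity in (i). The inequality is the discrete maximum principle. Statements (ii) and (iii) follow from the identity. ∎

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. Let $\Pi_m^0$ and $\Pi_m^1$ be the real polynomials of degree at most $m$ that vanish at $0$ and at $1$, respectively. For a system with matrix $I-G$, one cycle of GMRES($m$) maps the residual $r_k$ to

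$$r_{k+1}=r_k-y_k,\qquad y_k=\pi_k(G)r_k,\quad \pi_k\in\Pi_m^1, \tag{2.1}$$

where $y_k$ is the orthogonal projection of $r_k$ onto $\{\pi(G)r_k:\pi\in\Pi_m^1\}$. Left preconditioning corresponds to $G=T$ and $r_k=M^{-1}(b-Ax_k)$. Right preconditioning corresponds to $G=N$ and $r_k=b-Ax_k$. Unless stated otherwise, $x_0=0$.

DEFINITION 2.2. *A vector $r\ne0$ is $m$-stagnant for $G$ if*

$$\langle r,G^jr\rangle=\langle r,r\rangle,\qquad j=1,\dots,m.$$

*For nonsingular $I-G$, we denote by $m_*(G)$ the least $m$ for which no such vector exists.*

The $m$-stagnant vectors are the nonzero fixed points of (2.1). If there are none, the upper semicontinuous function $\|r_1\|/\|r_0\|$ has a maximum less than $1$ on the unit sphere. Thus GMRES($m$) converges for all initial residuals if and only if $m\ge m_*(G)$; cf. [11].

## 3. Stagnation and trapping.

In this section $G$ is any real square matrix. Since $r_{k+1}$ is orthogonal to $\pi_{k+1}(G)r_k$, two consecutive cycles are related by

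$$\|y_{k+1}\|^2=\langle r_{k+1},\pi_{k+1}(G)r_{k+1}\rangle=-\langle r_{k+1},\pi_{k+1}(G)\pi_k(G)r_k\rangle. \tag{3.1}$$

We use this identity to show that the corrections can decay geometrically while the residual stays large.

Fix $\kappa\ge1$, and for $q(z)=\sum q_jz^j$ put $|q|=\sum|q_j|\kappa^j$. This norm is submultiplicative. Write $r_k=P_k(G)r_0$, where $P_0=1$ and $P_{k+1}=(1-\pi_k)P_k$.

THEOREM 3.1. *Let $\|r_0\|=1$, and suppose that positive numbers $\Lambda_\pm$ satisfy*

$$\|G^jr_0\|\le\Lambda_+\kappa^j\quad(j\ge0),\qquad \|\pi(G)r_0\|\ge\Lambda_-|\pi|\quad(\pi\in\Pi_m^1),\qquad \Lambda_-^2\ge12\Lambda_+ .$$

*Put $\eta=\|y_0\|$. Then, for all $k$,*

$$\|y_k\|\le2^{-k}\eta,\qquad |P_k-1|\le6\eta/\Lambda_-,\qquad \|r_k\|^2\ge1-\tfrac43\eta^2. \tag{3.2}$$

*Proof.* We have $\|q(G)r_0\|\le\Lambda_+|q|$ for every polynomial $q$, so $\Lambda_-\le\Lambda_+$. Since $\eta\le1$,

$$6\eta/\Lambda_-\le\Lambda_-/(2\Lambda_+)\le1/2 .$$

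Suppose the second inequality of (3.2) holds for an index $j$. Then $|P_j|\le3/2$, and for $\pi\in\Pi_m^1$,

$$\|\pi(G)r_j\|\ge\Lambda_-|\pi|-\Lambda_+|\pi|\,|P_j-1|\ge\tfrac12\Lambda_-|\pi|.$$

In particular, $|\pi_j|\le2\|y_j\|/\Lambda_-$.

The first two inequalities of (3.2) hold for $k=0$. If they hold up to $k$, then

$$|P_{k+1}-1|\le\sum_{j\le k}|\pi_j|\,|P_j|\le\frac3{\Lambda_-}\sum_{j\le k}\|y_j\|\le\frac{6\eta}{\Lambda_-}.$$

The bound for $|\pi_j|$ therefore holds for $j=k+1$ as well, and (3.1) gives

$$\|y_{k+1}\|^2\le\Lambda_+|\pi_{k+1}|\,|\pi_k|\,|P_k|\le\frac{6\Lambda_+}{\Lambda_-^2}\|y_{k+1}\|\,\|y_k\|\le\tfrac12\|y_{k+1}\|\,\|y_k\|.$$

This completes the induction. Finally, $\|r_k\|^2=1-\sum_{j<k}\|y_j\|^2$. ∎

The next result turns exact stagnation into failure on an open set.

THEOREM 3.2. *Let $I-G$ be nonsingular and let $r^*$ be $2m$-stagnant. Then, for all $r_0$ in a neighborhood of $r^*$, the residuals of GMRES($m$) converge to a nonzero vector.*

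*Proof.* Let $\|r^*\|=1$, so that $\langle r^*,q(G)r^*\rangle=q(1)$ whenever $\deg q\le2m$. The map $\pi\mapsto\pi(G)r^*$ is injective on $\Pi_m^1$. Indeed, write a nonzero $\pi$ as $(1-z)^jq$ with $q(1)\ne0$. Then $\pi(G)r^*=0$ would imply $q(G)r^*=0$, and hence $q(1)=0$.

By continuity there are $a>0$ and a ball around $r^*$, of radius $\varepsilon<1$, such that

$$\|\pi(G)r\|\ge a|\pi|,\qquad |\langle r',\pi(G)\pi'(G)r\rangle|\le\tfrac12a^2|\pi|\,|\pi'|$$

for all $r,r'$ in the ball and all $\pi,\pi'\in\Pi_m^1$. By (3.1), $\|y_{k+1}\|\le\|y_k\|/2$ as long as $r_k$ and $r_{k+1}$ lie in the ball. Moreover,

$$\|y_0\|^2=\langle r_0,\pi_0(G)r_0\rangle\le C\|r_0-r^*\|\,|\pi_0|,$$

so $\|y_0\|\le(C/a)\|r_0-r^*\|$. If $(1+2C/a)\|r_0-r^*\|<\varepsilon$, all residuals stay in the ball and form a Cauchy sequence. ∎

Stagnant vectors will be obtained from the zero columns and rows in Lemma 2.1.

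LEMMA 3.3. *Suppose that the columns of $G$ outside an index set $\Gamma$ vanish. Let $v^\circ$ denote $v$ with its entries in $\Gamma$ replaced by zero. If a unit vector $g$ supported on $\Gamma$ satisfies*

$$2|q(1)|+|\langle g,q(G)g\rangle|\le\|(q(G)g)^\circ\|\qquad\text{for all }q\in\Pi_m^0, \tag{3.3}$$

*then $G$ has an $m$-stagnant vector.*

*Proof.* For $t\in[1,2]$, condition (3.3) shows that

$$(q(G)g)^\circ\mapsto tq(1)-\langle g,q(G)g\rangle$$

is a well-defined functional of norm at most $1$ on the space $\{(q(G)g)^\circ:q\in\Pi_m^0\}$. Its representing vector $v_t$ vanishes on $\Gamma$ and depends continuously on $t$. Put $r=g+v_t$. For $1\le j\le m$ we have $G^jr=G^jg$, and hence $\langle r,G^jr\rangle=t$. Since $\|r\|^2=1+\|v_t\|^2\in[1,2]$, the intermediate value theorem gives a $t$ with $\|r\|^2=t$. ∎

## 4. Overlap of fixed width.

Let $\Omega=(0,1)^d$, $d\ge2$. Finitely many hyperplanes perpendicular to the coordinate axes, called *cuts*, divide $\Omega$ into $p\ge2$ boxes $\omega_i$. A point on a cut is assigned to the box on its upper side. Let $\Omega_i$ be the open box obtained by extending $\omega_i$ by $\gamma>0$ in every direction within $\Omega$. We assume that $2\gamma$ is smaller than every edge of every $\omega_i$.

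Let $A$ be the standard $(2d+1)$-point discretization of $-\Delta$ with zero boundary values, including the factor $h^{-2}$. The sets $S_{i,0}$ and $S_i$ consist of the nodes in $\omega_i$ and $\Omega_i$. The vector $b$ contains the nodal values of $f\in C(\bar\Omega)$.

We also allow a coarse space. Let the columns of $Z$ be the nodal values of a basis of the continuous, piecewise multilinear functions on a fixed Cartesian grid that vanish on $\partial\Omega$. Put $Q=Z(Z^TAZ)^{-1}Z^TA$. In this section $T_1$ is the one-level matrix of section 2, and $T$ is any one of

$$T_1,\qquad T_1-Q,\qquad (I-Q)T_1,\qquad T_1(I-Q). \tag{4.1}$$

The preconditioner is $M^{-1}=(I-T)A^{-1}$, and $N=ATA^{-1}$. The number $\gamma$ and the positions of all hyperplanes are rational, and $h$ tends to zero through values for which they are multiples of $h$.

THEOREM 4.1. *Fix the decomposition, one of the methods* (4.1)*, and $m\ge1$. There is an open dense set $F_m\subset C(\bar\Omega)$ with the following property. For each $f\in F_m$ there are $C,h_0>0$ such that, for $h\le h_0$, right preconditioned GMRES($m$) with $x_0=0$ satisfies*

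$$\|b-Ax_k\|\ge(1-Ch)\|b\|\quad\text{and}\quad\|x_k\|_\infty\le Ch^2\qquad\text{for all }k\ge0.$$

By Baire's theorem, a dense set of sources has this property for every $m$, with $C$ and $h_0$ depending on $m$.

The proof uses the continuous limit of RAS, which is the parallel Schwarz method; see [7]. Let $X=\bigoplus_iC(\bar\omega_i)$. For $v\in X$, let $Jv$ be its jump across the cuts, regarded as an $L^2$ function on them. For grid vectors $v_h$, we write $v_h\to v$ if the difference tends to zero uniformly on the nodes of each $\omega_i$.

Put $\Gamma_i=\partial\Omega_i\cap\Omega$ and $\Gamma=\bigcup_i\Gamma_i$. No face of $\Gamma$ lies in a cut, so there is a bounded trace map $\tau:X\to L^2(\Gamma)$. For $g\in L^2(\Gamma)$, let $\mathcal Eg$ be given on $\bar\omega_i$ by the harmonic function in $\Omega_i$ with data $g$ on $\Gamma_i$ and zero on the rest of $\partial\Omega_i$. The set $\bar\omega_i$ has distance at least $\gamma$ from $\Gamma_i$. Separation of variables thus shows that the kernel of $\mathcal E$ is continuous on the product of $\bar\omega_i$ with each closed face of $\Gamma_i$. Hence $\mathcal E:L^2(\Gamma)\to X$ is compact.

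Finally, let $u$ solve $-\Delta u=f$ with zero boundary values, and let $u_h=A^{-1}b$.

LEMMA 4.2. *We have $u_h\to u$, and $\|T\|_\infty\le\kappa$ for some $\kappa\ge1$ independent of $h$. There is a bounded operator $\mathcal T$ on $X$, differing from $\mathcal E\tau$ by an operator of finite rank, such that $v_h\to v$ implies $Tv_h\to\mathcal Tv$.*

*Proof.* On a box, the finite difference solution converges uniformly for continuous sources and continuous boundary data. Indeed, by the maximum principle it suffices to treat polynomial sources. After subtracting a polynomial, the solution is harmonic. It is then a uniform limit of its dilations, which are smooth on the closed box. In particular, $u_h\to u$.

Let $v_h\to v$. The limiting boundary data on $\partial\Omega_i$ are bounded, and they are continuous outside a closed null set contained in $\bar\Gamma_i$. Enclose them between two uniformly bounded continuous functions that differ only near this set. The two harmonic extensions can be made arbitrarily close on $\bar\omega_i$. Lemma 2.1(i) and the maximum principle give $T_1v_h\to\mathcal E\tau v$ and $\|T_1\|_\infty\le1$.

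For a coarse basis function $\phi$, the vector $A\phi$ is supported on the coarse grid hyperplanes. There it equals $-h^{-1}$ times the sum of the jumps of the normal derivatives. Thus $h^d\|A\phi\|_1$ is bounded, and $h^d\langle A\phi,v_h\rangle$ is a convergent Riemann sum. In particular, $h^dZ^TAZ$ tends to the nonsingular coarse stiffness matrix. Hence $\|Q\|_\infty$ is bounded, and $Qv_h\to\mathcal Qv$ for a bounded operator $\mathcal Q$ of finite rank. ∎

We now define

$$F_m=\{f\in C(\bar\Omega):\ J\mathcal Tu,\dots,J\mathcal T^mu\text{ are linearly independent}\}. \tag{4.2}$$

Up to sign, these are the jumps of the first $m$ stationary iterates for the continuous problem.

LEMMA 4.3. *The set $F_m$ is open and dense.*

*Proof.* We first show that the compact operator $\mathcal S=\tau\mathcal E$ on $L^2(\Gamma)$ has an injective adjoint. Suppose $\mathcal S^*\nu=0$. Let $\psi_i\in H_0^1(\Omega_i)$ be the potential of the surface source $\nu|_{\Gamma\cap\omega_i}$. By Green's formula, $-\mathcal S^*\nu$ is the sum of the normal derivatives $\partial_n\psi_i|_{\Gamma_i}$, each extended by zero.

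Since $2\gamma$ is smaller than all edges, the middle of each face of $\Gamma_i$ contains a relatively open *private* part, which belongs to no other $\Gamma_l$. There both $\psi_i$ and $\partial_n\psi_i$ vanish. By unique continuation, $\psi_i$ vanishes in the slab of width $\gamma$ along that face. Hence $\psi_i=0$ in $\Omega_i\setminus\bar\omega_i$.

The hyperplanes of $\Gamma$ divide $\omega_i$ into at most $3^d$ cells. All but one of these have a face on a cut. The function $\psi_i$ is harmonic across such a face, so it vanishes in these cells. In the remaining cell it is harmonic with zero trace. Thus $\psi_i=0$ for every $i$, and $\nu=0$.

Next, $J\mathcal E$ has infinite rank. To see this, let $g$ be supported in a private part of $\Gamma_i$. Then $\mathcal Eg$ vanishes on all other boxes. If $J\mathcal Eg=0$, the harmonic extension of $g$ vanishes on $\partial\omega_i$. It then vanishes in $\omega_i$ and in $\Omega_i$, so $g=0$.

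Let $q=zq_1$ be a nonzero element of $\Pi_m^0$. Since $\mathcal S^*$ is compact and injective, $q_1(\mathcal S^*)$ has a finite-dimensional kernel. The closure of the range of $q_1(\mathcal S)$ therefore has finite codimension. Traces of functions in $C_c^\infty(\Omega)$ are dense in $L^2(\Gamma)$, so

$$Jq(\mathcal E\tau)=J\mathcal E\,q_1(\mathcal S)\,\tau$$

has infinite rank on $C_c^\infty(\Omega)$. By Lemma 4.2, so does $L_q=Jq(\mathcal T)$.

We conclude with a standard argument on locally linearly dependent operators; see [2]. Choose $u_0\in C_c^\infty(\Omega)$ maximizing the dimension of $\{L_qu_0:q\in\Pi_m^0\}$, and let $L_{q_1}u_0,\dots,L_{q_l}u_0$ be a basis of this space. Suppose $l<m$, and choose $q\ne0$ with $L_qu_0=0$. For any $v\in C_c^\infty(\Omega)$ and $t\ne0$, maximality shows that the vectors

$$L_qv=t^{-1}L_q(u_0+tv),\quad L_{q_1}(u_0+tv),\ \dots,\ L_{q_l}(u_0+tv)$$

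are dependent. Letting $t\to0$ shows that $L_q$ has rank at most $l$, a contradiction. Hence $-\Delta u_0\in F_m$.

The Gram determinant of the functions in (4.2) is therefore a nonzero continuous polynomial in $f$. Its zero set is closed and has empty interior. ∎

*Proof of Theorem 4.1.* Let $f\in F_m$. Then $f\ne0$, so $\|b\|$ has exact order $h^{-d/2}$. Constants below do not depend on $h$.

For $j\ge1$, the vector $N^jb=AT^ju_h$ is supported on the nodes within distance $h$ of a cut or a coarse grid hyperplane. There are $O(h^{1-d})$ such nodes, and the entries are at most $4dh^{-2}\kappa^j\|u_h\|_\infty$ in modulus. With $r_0=b/\|b\|$, we obtain

$$\|N^jr_0\|\le Ch^{-3/2}\kappa^j,\qquad |\langle r_0,N^jr_0\rangle|\le Ch^{-1}\kappa^j,\qquad j\ge0. \tag{4.3}$$

For the lower bound, let $v_h\to v$. Consider a node in the relative interior of a face shared by two boxes. Exactly one of its neighbors belongs to the other box. Therefore $h^2Av_h$ tends to the jump of $v$, uniformly on compact subsets of such faces, and

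$$\liminf_{h\to0}h^{d+3}\|Av_h\|^2\ge\|Jv\|_{L^2}^2 .$$

Apply this to $v_h=q(T)u_h$ with $q\in\Pi_m^0$. The estimate is uniform for $|q|=1$, since the space is finite-dimensional. By (4.2), for small $h$,

$$\|q(N)r_0\|\ge ch^{-3/2}|q|,\qquad q\in\Pi_m^0 .$$

Every $\pi\in\Pi_m^1$ has the form $q-q(1)$ with $q\in\Pi_m^0$, and $|q(1)|\le|q|$. Hence $\|\pi(N)r_0\|\ge\frac12(ch^{-3/2}-1)|\pi|$.

Thus Theorem 3.1 applies for small $h$, with both $\Lambda_+$ and $\Lambda_-$ of order $h^{-3/2}$. By (4.3),

$$\eta^2=\langle r_0,\pi_0(N)r_0\rangle\le Ch^{-1}|\pi_0|\le Ch^{-1}\eta/\Lambda_- ,$$

so $\eta=O(h^{1/2})$. The residual bound follows from (3.2). Finally, $x_k=(1-P_k)(T)u_h$, and therefore

$$\|x_k\|_\infty\le|1-P_k|\,\|u_h\|_\infty=O(h^2).\qquad ∎$$

*Example* 4.4. Let $d=2$ and $T=T_1$, with a single cut at $x=a<1/2$. Then $f=1$ belongs to every $F_m$.

Indeed, for $\xi=k\pi$ with $k$ odd, the coefficient of $\sin\xi y$ in $u$ is a nonzero multiple of

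$$U(x)=1-\frac{\cosh\xi(x-1/2)}{\cosh(\xi/2)}.$$

Put $\varepsilon=e^{-\xi(a-\gamma)}$ and let $\xi\to\infty$. Then $U(a-\gamma)=1-\varepsilon+o(\varepsilon)$ and $U(a+\gamma)=1+o(\varepsilon)$. In either subdomain, harmonic extension over a distance $t\le2\gamma$ multiplies the boundary value by $e^{-\xi t}(1+O(\varepsilon^2))$. Each iteration exchanges the two boundary values. With the normalization of $U$, the coefficient of $\sin\xi y$ in $J\mathcal T^ju$ thus has modulus

$$\varepsilon\,e^{-(2j-1)\xi\gamma}(1+o(1)).$$

These decay rates are distinct, so the jumps are linearly independent.

For left preconditioning we obtain failure on an open set of data.

THEOREM 4.5. *In the setting of Theorem* 4.1*, $T$ has a $2m$-stagnant vector for all sufficiently small $h$. If $M^{-1}$ is nonsingular, as it always is for $T=T_1$, then left preconditioned GMRES($m$) fails to converge for a nonempty open set of vectors $b$.*

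*Proof.* Let $\Gamma_h$ consist of the $O(h^{1-d})$ nodes on $\Gamma$ or on a coarse grid hyperplane. All other columns of $T$ vanish. Take $f\in F_{2m}$, let $\tilde g$ equal $u_h$ on $\Gamma_h$ and zero elsewhere, and put $g=\tilde g/\|\tilde g\|$.

For $q\in\Pi_{2m}^0$ we have $q(T)\tilde g=q(T)u_h\to q(\mathcal T)u$, and this limit is nonzero if $q\ne0$. After multiplication by $\|\tilde g\|$, the right-hand side of (3.3) is therefore at least $ch^{-d/2}|q|$. The left-hand side is at most $Ch^{(1-d)/2}|q|$. For small $h$ we can apply Lemma 3.3 and then Theorem 3.2. ∎

## 5. Overlap of a few grid layers.

We return to the one-level method. In practice the overlap is often a small number $\delta$ of grid layers. We show that stagnation then has a local cause.

Let $B_L=\{1-L,\dots,L\}^d$. We say that $A$ and its decomposition contain a *flat interface of size $L$* if a subset of the indices can be identified with $B_L$ so that the following conditions hold.

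- The rows and columns of $A$ indexed by $B_{L-1}$ are those of the $(2d+1)$-point Laplacian, up to a common positive factor.
- Within $B_L$, the sets $S_{1,0}$, $S_{2,0}$, $S_1$, and $S_2$ are given by $x_1\le0$, $x_1\ge1$, $x_1\le\delta$, and $x_1\ge1-\delta$, respectively.
- No other $S_i$ meets $B_L$.

THEOREM 5.1. *For all $d\ge2$, $\delta\ge0$, and $m\ge1$ there is an $L$ with the following property. Let $A$ be a nonsingular $M$-matrix with nonnegative row sums, with a decomposition containing a flat interface of size $L$. Then GMRES($m$) with left RAS preconditioning fails to converge for a nonempty open set of right-hand sides.*

*Proof.* By Theorem 3.2, it suffices to construct an $m$-stagnant vector for arbitrary $m$. Let $\Gamma$ be the complement of $\{x\in B_{L-1}:x_1\ne-\delta,\ \delta+1\}$. By Lemma 2.1(ii), the columns of $T$ outside $\Gamma$ vanish.

For an integer $l_0\ge m$ and $k=1,\dots,m$, define

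$$\theta_k=k/l_0,\qquad \lambda_k=e^{-(2\delta+1)\theta_k},\qquad \cos\varphi_k=2-\cosh\theta_k,\quad 0<\varphi_k<\pi .$$

The functions $e^{\pm\theta_kx_1}\cos\varphi_kx_2$ are discrete harmonic. Let $\tilde g$ equal $\sum_k\cos\varphi_kx_2$ on the two planes $x_1=-\delta$ and $x_1=\delta+1$ of $B_L$, and zero elsewhere.

We claim that for fixed $j\ge1$ and $l\ge0$, as $L\to\infty$,

$$(T^j\tilde g)(x)=\sum_k\lambda_k^je^{-l\theta_k}\cos\varphi_kx_2+o(1),\qquad x_1\in\{-\delta-l,\ \delta+1+l\}. \tag{5.1}$$

The error is uniform over all admissible matrices and decompositions, and over $|x_2|,\dots,|x_d|\le L-\sqrt L$.

To prove this, take any sequence of such problems and points, and translate the points along the interface to $x_2=\dots=x_d=0$. By Lemma 2.1(i), all local solutions are bounded by $m$. Along a subsequence, the phases of the cosines converge, and the local solutions on $S_1$ and $S_2$ converge pointwise to bounded discrete harmonic functions on half spaces. Such a function is determined by its boundary values, because simple random walk reaches the boundary with probability one. Induction on $j$ identifies the limits and proves (5.1).

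Put $g=\tilde g/\|\tilde g\|$. The points in (5.1) make up a fraction of each plane that tends to one, and cosines of different frequencies are asymptotically orthogonal. Hence, uniformly for $q$ in bounded subsets of $\Pi_m^0$,

$$\langle g,q(T)g\rangle\to\frac1m\sum_kq(\lambda_k),\qquad \|(q(T)g)^\circ\|^2\ge\frac{l_0e^{-2m}}m\sum_kq(\lambda_k)^2-o(1).$$

For the second estimate we kept only the planes with $1\le l\le l_0$.

Now interpolate $q(z)/z$ at the points $\lambda_k$. As $l_0\to\infty$, the Lagrange weights for evaluation at $1$ tend to $(-1)^{k-1}\binom mk$. Thus $|q(1)|\le C\max_k|q(\lambda_k)|$, with $C$ independent of $l_0$. Choosing first $l_0$ and then $L$ large gives (3.3). ∎

The theorem covers every Cartesian decomposition of the Poisson problem into boxes with sufficiently many nodes per edge. The required number of nodes does not depend on the number of subdomains. The case $\delta=0$ is block Jacobi preconditioning.

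## 6. The restart length needed for strips.

Let $A$ be the five-point Laplacian, with diagonal entries $4$, on an $n\times n$ grid with zero boundary values. Let $n=pw$. Divide the grid into $p\ge2$ strips of $w$ columns, and extend each strip by $\delta\ge0$ columns on each interior side. Put $s=2\delta+1$ and assume $w>s$.

THEOREM 6.1. *Let $G=T$ or $G=N$ for one-level RAS on these strips. Then $G$ is diagonalizable, with eigenvalues in $(-1,1)$. There are positive constants $c,w_0$ depending only on $\delta$, and $C$ depending only on $\delta$ and $p$, such that the following statements hold for $w\ge w_0$.*

(i) *If $m\le c\sqrt{w\log w}$, then $G$ has an $m$-stagnant vector, and GMRES($m$) fails to converge for a nonempty open set of right-hand sides.*

(ii) *If $m\ge C\sqrt{w\log w}$, then every cycle satisfies $\|r_{k+1}\|\le\|r_k\|/n$.*

*In particular, $m_*(G)=\Theta(\sqrt{n\log n})$ for fixed $p$ and $\delta$.*

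The orthogonal sine transform along the strips splits the problem into $n$ one-dimensional problems with matrices

$$A_{(k)}=\operatorname{tridiag}(-1,\,2\cosh\theta_k,\,-1),\qquad \sinh\frac{\theta_k}2=\sin\frac{k\pi}{2(n+1)}.$$

Here $\theta_k$ is comparable to $k/n$. The points $\theta_k$ divide $[0,\log(3+2\sqrt2)]$ into intervals of length at most $\pi/n$. We mark the other matrices of mode $k$ by the same subscript.

In one dimension, the artificial boundary nodes are $iw+\delta+1$ for subdomain $i$ and $iw-\delta$ for subdomain $i+1$, where $1\le i<p$. Let $R_\Gamma$ be the restriction to these $2p-2$ nodes. By Lemma 2.1, $T_{(k)}=E_{(k)}R_\Gamma$, where $E_{(k)}$ is the piecewise harmonic extension. This matrix is nonnegative, with row sums at most $1$ and column sums at most $w$. Hence $\|E_{(k)}\|\le\sqrt w$. Define the interface matrix $\widehat T_{(k)}=R_\Gamma E_{(k)}$.

LEMMA 6.2. *We have $\widehat T_{(k)}=WH_k$, where $W$ is a symmetric permutation matrix and $H_k$ is symmetric positive definite. Moreover,*

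$$\|H_k\|\le\exp\Big(-s\theta_k\tanh\frac{(w-s)\theta_k}2\Big),\qquad H_k=e^{-s\theta_k}\big(I+O(1/w)\big), \tag{6.1}$$

*where the constant depends only on $\delta$.*

*Proof.* Write $\theta=\theta_k$. Let $W$ exchange the two boundary nodes belonging to each cut. The matrix $H_k$ evaluates each local solution at distance $s$ from its artificial boundary nodes, so it is block diagonal. The blocks for the two outer subdomains and for the inner ones are, respectively,

$$\frac{\sinh(w-\delta)\theta}{\sinh(w+\delta+1)\theta}\qquad\text{and}\qquad\frac1{\sinh(w+s)\theta}\begin{bmatrix}\sinh w\theta&\sinh s\theta\\ \sinh s\theta&\sinh w\theta\end{bmatrix}.$$

Their eigenvalues are positive, with negative logarithms

$$\int_{w-\delta}^{w+\delta+1}\theta\coth\theta x\,dx,\qquad \int_{(w-s)/2}^{(w+s)/2}\theta\tanh\theta x\,dx,\qquad \int_{(w-s)/2}^{(w+s)/2}\theta\coth\theta x\,dx .$$

Each interval has length $s$. Each integrand is at least $\theta\tanh((w-s)\theta/2)$ and differs from $\theta$ by at most $1/x$. ∎

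Both parts of Theorem 6.1 use the polynomial $D_j$ of degree $j$ defined by

$$D_j(\sin^2\varphi)=\frac{\sin(2j+1)\varphi}{(2j+1)\sin\varphi}.$$

It satisfies

$$D_j(0)=1,\qquad |D_j(t)|\le\frac1{(2j+1)\sqrt t}\quad(0<t\le1). \tag{6.2}$$

The next lemma is a weighted extrapolation estimate for irregular nodes. It is related to the inequality of Coppersmith and Rivlin [6] for equally spaced nodes.

LEMMA 6.3. *Suppose that a set $Y$ meets every closed subinterval of $[0,1/2]$ of length $\varepsilon$. Let $m$ and $K$ be positive integers with*

$$t_*=\varepsilon\,(4m^2/K+2K+1)\le1/2 .$$

*Then there are distinct points $t_1,\dots,t_{2m}\in Y\cap[\varepsilon,t_*]$ and weights $\beta_i$ such that*

$$q(1)=\sum_i\beta_i\,q(1-t_i)\quad(q\in\Pi_m^0),\qquad \sum_i|\beta_i|\sqrt{t_i}\le\frac{4e^{14K}}{\sqrt m}.$$

*Proof.* Put $a_l=\varepsilon l^2/K$, and choose $t_l\in Y$ with

$$0\le t_l-a_l-2\varepsilon\min(l,K)\le\varepsilon .$$

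Then

$$\prod_l\frac{t_l}{a_l}\le\prod_{l\le K}\Big(1+\frac{3K}l\Big)\prod_{l>K}\Big(1+\frac{3K^2}{l^2}\Big)\le\binom{4K}Ke^{3K}\le e^{6K}.$$

Let $i<l$. If $i<K$, then $t_l-t_i\ge a_l-a_i$. If $i\ge K$, then

$$t_l-t_i\ge(a_l-a_i)\Big(1-\frac K{l^2-i^2}\Big),\qquad \frac K{l^2-i^2}\le\frac12 .$$

For each $i$ we have $\sum_{l\ne i}|l^2-i^2|^{-1}\le\pi^2/3<4$. It follows that

$$\prod_{l\ne i}|t_l-t_i|\ge e^{-8K}\prod_{l\ne i}|a_l-a_i| .$$

The Lagrange polynomials $\ell_i$ of the points $t_l$ therefore satisfy

$$|\ell_i(0)|\le e^{14K}\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=2e^{14K}\binom{4m}{2m-i}\Big/\binom{4m}{2m}.$$

Summation gives $\sum_i|\ell_i(0)|\le e^{14K}\,2^{4m}/\binom{4m}{2m}\le2\sqrt{2m}\,e^{14K}$.

For $q\in\Pi_m^0$, the polynomial $D_m(t)q(1-t)/(1-t)$ has degree less than $2m$. Interpolating it gives the required identity, with $\beta_i=\ell_i(0)D_m(t_i)/(1-t_i)$. The bound follows from (6.2) and $t_i\le1/2$. ∎

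*Proof of Theorem 6.1.* By Lemma 6.2, $\widehat T_{(k)}$ is similar to the nonsingular symmetric matrix $H_k^{1/2}WH_k^{1/2}$, and $\|\widehat T_{(k)}\|<1$. Since $\widehat T_{(k)}$ is nonsingular, $\mathbb R^n$ is the direct sum of the range of $E_{(k)}$ and the kernel of $R_\Gamma$. On the first space $T_{(k)}$ is similar to $\widehat T_{(k)}$, and on the second it vanishes. This proves the first assertion for $T$, and hence for $N$.

(i) Constants in this part depend only on $\delta$. The matrices $N$ and $N^T$ have the same stagnant vectors, so we may take $G=T$ or $G=N^T$. In the first case let $\Gamma$ consist of the artificial boundary nodes. In the second case let it consist of the nodes adjacent to the cuts. By Lemma 2.1, the other columns of $G$ vanish.

By (6.1),

$$\rho_k:=\rho(T_{(k)})=e^{-s\theta_k}\big(1+O(1/w)\big).$$

The set $Y=\{1-\rho_k\}$ thus satisfies the hypothesis of Lemma 6.3 with $\varepsilon=C_1/w$.

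We next show that $G_{(k)}$ has an eigenvector $v_k$ for $\rho_k$ whose mass outside $\Gamma$ can be bounded from below. For $G=T$, take a nonnegative Perron vector of $T_{(k)}$. For $G=N^T$, apply $A_{(k)}^{-1}$ to a nonnegative Perron vector of $T_{(k)}^T$. In both cases $v_k\ge0$, and $A_{(k)}v_k\ge0$ at all nodes not adjacent to a cut.

Let $w'=\lfloor w/2\rfloor$. From a node $j\in\Gamma$, move $l\le w'$ steps toward the far side of its strip. The maximum principle on this interval gives

$$v_k(j\pm l)\ge v_k(j)\,\frac{\sinh(w'-l)\theta_k}{\sinh w'\theta_k}\ge v_k(j)\,e^{-l\theta_k}\Big(1-\frac l{w'}\Big).$$

For large $w$, the nodes with $l\ge1$ lie outside $\Gamma$, and each is reached from at most two nodes of $\Gamma$. The restriction of $v_k$ to $\Gamma$ is nonzero, since $\rho_k\ne0$. Normalize this restriction to have norm $1$. Summing the squares, and using $\theta_k\le C(1-\rho_k+1/w)$, we obtain

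$$\|v_k^\circ\|^2\ge\frac{c_1}{\theta_k+1/w}\ge\frac{c_2}{1-\rho_k}\qquad\text{whenever }1-\rho_k\ge\varepsilon. \tag{6.3}$$

Apply Lemma 6.3 with

$$K=\lfloor(\log w)/100\rfloor,\qquad m=m_0=\lfloor c_0\sqrt{Kw}\rfloor .$$

As $w\to\infty$, we have $t_*\le4C_1c_0^2+o(1)$ and

$$\sigma:=\sum_i|\beta_i|\sqrt{t_i}=O(w^{0.14-0.25})\to0 .$$

Discard the indices with $\beta_i=0$, and put $\alpha_i^2=|\beta_i|\sqrt{t_i}/\sigma$. Let $e_i$ be the eigenvector of $G$ on the full grid that corresponds to $t_i$. These vectors belong to different sine modes, so they are orthogonal both on $\Gamma$ and on its complement.

Let $g$ equal $\sum_i\alpha_ie_i$ on $\Gamma$ and zero elsewhere. Then $\|g\|=1$, and for $q\in\Pi_{m_0}^0$,

$$q(G)g=\sum_i\alpha_i\,q(1-t_i)\,e_i .$$

Put $V^2=\sum_i\alpha_i^2q(1-t_i)^2/t_i$. By (6.3) and the Cauchy–Schwarz inequality,

$$\|(q(G)g)^\circ\|\ge\sqrt{c_2}\,V,\qquad |q(1)|\le\sigma V,\qquad |\langle g,q(G)g\rangle|\le\sqrt{t_*}\,V .$$

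Thus (3.3) holds if $c_0$ is small and $w$ is large. Lemma 3.3 gives an $m_0$-stagnant vector, and Theorem 3.2 proves (i) for all $m\le m_0/2$.

(ii) Constants may now depend on $p$. We annihilate the extreme eigenvalues and damp the others, as is usual in the analysis of superlinear convergence; cf. [1].

The product $w\theta_k$ is bounded below by a positive constant. By (6.1), each of the $\mu=2p-2$ eigenvalues $\lambda$ of $\widehat T_{(k)}$ therefore satisfies

$$t_\lambda:=1-\lambda^2\ge k\varepsilon',\qquad \varepsilon'=c_3/n .$$

Put $K=\lceil2\log n\rceil$, and let $j\ge0$ be minimal with $(2j+1)^2\ge e^2/(K\varepsilon')$. Counting eigenvalues with multiplicity, define

$$F(t)=D_j(t)^{2\mu K}\prod_{k\le K}\ \prod_{\lambda\text{ of }\widehat T_{(k)}}\Big(1-\frac t{t_\lambda}\Big).$$

Then $F(0)=1$, and $F(t_\lambda)=0$ for the first $K$ modes. For $K\varepsilon'\le t\le1$, each factor belonging to mode $k$ has modulus at most $t/(k\varepsilon')$. Using $K!\ge(K/e)^K$ and (6.2), we get

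$$|F(t)|\le\Big(\frac{et}{K\varepsilon'}\cdot\frac1{(2j+1)^2t}\Big)^{\mu K}\le e^{-\mu K}\le n^{-4}.$$

The polynomial $P(z)=zF(1-z^2)$ satisfies $P(1)=1$ and has degree $O(\sqrt{n\log n})$. Moreover,

$$P(T_{(k)})=E_{(k)}\,F\big(I-\widehat T_{(k)}^2\big)\,R_\Gamma .$$

For large $w$, the condition number of $H_k^{1/2}$ is at most $2$. Hence $\|P(T)\|\le2\sqrt w\,n^{-4}$. The condition number of $A$ is at most $n^2$, so both $\|P(T)\|$ and $\|P(N)\|$ are at most $1/n$. The minimal residual property proves (ii). ∎

## 7. Variants that converge for every restart length.

For symmetric $A$, the additive Schwarz preconditioner with harmonic extension (ASH) of [3] is $M^{-T}$; see [9, section 6]. Its error and residual propagation matrices are $N^T$ and $T^T$. Stagnant vectors and the norms $\|P(G)\|$ are unchanged by transposition, so Theorem 6.1 holds for ASH as well.

On strips, the difficulty disappears when the residual is confined to the interface. Write $T=ER_\Gamma$ and $\widehat T=R_\Gamma E$ on the full grid. The substructured RAS method of [5] solves

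$$(I-\widehat T)\,y=R_\Gamma M^{-1}b \tag{7.1}$$

and recovers $x=Ey+M^{-1}b$. A similar reduction can be obtained in the original variables by one preliminary ASH step; compare the one-dimensional analysis in [14].

THEOREM 7.1. *For the strips of section* 6*, with any $p\ge2$ and $w>s$, consider GMRES($m$) applied either to* (7.1) *or to $Ax=b$ with right ASH preconditioning and $x_0=M^{-T}b$. For every $m\ge1$ and every $b$,*

$$\|r_k\|\le\vartheta^{mk}\|r_0\|,\qquad \vartheta=\exp\Big(-s\theta_1\tanh\frac{(w-s)\theta_1}2\Big)<1 .$$

*Proof.* By Lemma 6.2, $\|\widehat T\|\le\vartheta$. Comparison with the residual polynomial $z^m$ proves the first case. In the second case, $r_0=T^Tb$ lies in the range of the isometry $R_\Gamma^T$. Since $T^TR_\Gamma^T=R_\Gamma^T\widehat T^T$, all residuals stay in this range, and the same comparison applies. ∎

Thus, for right preconditioned ASH on strips, a single stationary step lowers the restart length that guarantees convergence from order $\sqrt{n\log n}$ to $1$.

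We close with the limits of these results. Theorem 4.1 gives no estimate of $h_0$, which may be extremely small when $m$ is large and the overlap is generous. Failure for generic sources is proved only for right preconditioning and overlap of fixed width. In the other cases we obtain open sets of right-hand sides, and we do not estimate their size. The order of the restart threshold and Theorem 7.1 are established only for strips. Finally, our proofs use exact local solves and do not cover incomplete factorizations.
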